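# Node-Wise Adaptive Gains Can Destabilize Distributed Optimization on Every Network with Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully distributed optimization algorithms often let each agent raise its own coupling gain for as long as it disagrees with its neighbors. This paper asks on which networks the resulting disagreement among the gains is harmless, and gives a complete answer for the algorithm of Zhang, Hao, Liu and Ji. For strongly convex local costs with Lipschitz gradients, convergence is guaranteed if and only if there are exactly two agents. If only the sum of the costs is strongly convex, the two edge weights must also be equal. Every larger strongly connected network, including the complete undirected graph, admits strongly convex costs for which all states and all gains grow exponentially. The proof lets the gains pass control of the network back and forth between two agents, which pumps energy into an oscillation. A scalar quadratic example diverges from an open set of initial conditions, and sharing the gains is shown to restore convergence.

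## I. Introduction

In distributed optimization, networked agents minimize a sum of private costs by exchanging information with their neighbors. In continuous time this is usually done by proportional-integral coupling [2], [3]. On directed graphs the coupling gains must be tuned to the Laplacian spectrum and to the costs. This remains so in recent fixed-gain results for nonconvex local costs [4].

Adaptive gains are meant to remove the tuning. For consensus of linear agents, gains driven by local disagreement are known to succeed [5], [6]. Li, Ding, Sun and Li [7] brought such gains to optimization. Zhang, Hao, Liu and Ji [1] added an estimator of the left eigenvector of the Laplacian, and stated convergence on every strongly connected digraph. A different design, based on weight balancing, is given in [8] and is not studied here.

The proof in [1] bounds the distance to the optimizer by a multiple of the disagreement. That bound fails at every nonoptimal consensus state. One might still expect the algorithm to work for strongly convex costs, or at least on undirected graphs, since a large *common* gain does. The gains in [1], however, are not common. This leads to our question: **on which networks is it safe for the agents to adapt their gains separately?**

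Several negative results are related. The fixed-gain instability in [2] occurs on particular digraphs and is removed by retuning. The examples in [9] use local gradients that are not Lipschitz. Unequal adaptive learning rates can make decentralized Adam miss the stationary points [10], and externally modulated coupling can excite second-order consensus networks [11]. The closest work is that of Sun, Rantzer, Li and Robertsson [12]. They show that diagonal high gains stabilize a linear system whose input matrix is an H-matrix with positive diagonal, and that outside this class the gain ratios can matter. Their condition excludes singular matrices such as Laplacians. None of these results says whether the adaptation law of [1] produces harmful gains by itself. The contributions are as follows.

1) The networks on which the algorithm is guaranteed to converge are determined exactly, both for strongly convex local costs and for nonconvex local costs with a strongly convex sum. In particular, Theorem 1 of [1] fails on every network other than a symmetric pair. Knowing the left eigenvector does not help.

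2) The cause is identified. An agent whose gain is much smaller than the others acts as a leader, and the adaptation law can change the leader periodically. The failure needs neither nonconvexity nor directed edges, and it disappears when the gains are shared.

Section II states the problem. Section III proves the classification, Section IV gives two examples, and Section V concludes.

*Notation:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Matrices of order $N$ act blockwise on stacked vectors. The positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Let $\mathcal G$ be a strongly connected digraph on $N\ge2$ nodes with weights $a_{ij}\ge 0$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. We use the following standard facts [1, Lemma 1].

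There is a positive vector $\xi$ with $\xi^{\mathrm T}L=0$ and $\sum_i\xi_i=1$. The matrix $e^{-Lt}$ is stochastic, has a positive diagonal, and tends exponentially to $\mathbf 1\xi^{\mathrm T}$. Consequently $L$ has kernel $\mathbb R\mathbf 1$ and range $\xi^\perp$, and $-L$ is Hurwitz on $\xi^\perp$. We write $L^\dagger$ for the pseudoinverse.

### B. Convex Analysis

We will prescribe a trajectory first and find the costs afterwards. This way of building counterexamples is familiar from the study of first-order methods [13].

The tool is a theorem of Azagra and Mudarra [14, Theorem 1.3]. Let a function $\varphi$ and a vector field $\Phi$ on a set $S\subset\mathbb R^n$ satisfy, for some $c>0$ and all $x,y\in S$,
$$\varphi(x)-\varphi(y)-\langle\Phi(y),x-y\rangle\ge c|\Phi(x)-\Phi(y)|^2 .\tag{1}$$
Then $\varphi$ extends to a convex function on $\mathbb R^n$ whose gradient is Lipschitz and equals $\Phi$ on $S$.

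**Lemma 1.** *Let $X,G:[0,\infty)\to\mathbb R^n$ be $C^1$, with $X$ injective. Suppose that, for some $m,M>0$ and all $t,t'\ge0$,*
$$|G(t)-G(t')|\le M|X(t)-X(t')|,$$
$$\int_{t'}^t\langle G(r)-G(t'),\dot X(r)\rangle\,dr\ge m|X(t)-X(t')|^2 .$$
*Then some strongly convex $f$ with Lipschitz gradient satisfies $\nabla f(X(t))=G(t)$ for all $t$.*

*Proof.* On the curve set $\varphi(X(t))=\int_0^t\langle G,\dot X\rangle\,dr-\frac m2|X(t)|^2$ and $\Phi=G-mX$. The left side of (1) is at least $\frac m2|x-y|^2$, and $\Phi$ is $(M+m)$-Lipschitz. Hence (1) holds. Add $\frac m2|\cdot|^2$ to the extension. ∎

### C. Problem Formulation

The agents seek the minimizer $s^\star$ of $f=\sum_if_i$ on $\mathbb R^n$. With $e=Lx$, the algorithm of [1] is
$$\begin{aligned}\dot x_i&=-\frac{\nabla f_i(x_i)}{\omega_i(t)}-u_i-(Lv)_i, &\dot v_i&=u_i,\\ u_i&=(\sigma_i+|e_i|^2)\,e_i, &\dot\sigma_i&=|e_i|^2,\end{aligned}\tag{2}$$
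where $\sigma_i(0)>0$. Here $\omega_i(t)=(e^{-Lt})_{ii}$ is the output of the eigenvector estimator. All results below also hold for $\omega_i\equiv\xi_i$, the variant that [1, Remark 4] attributes to [7]. In both cases $c\le\omega_i\le1$, $|\dot\omega_i|\le C$, and $\omega_i\to\xi_i$ exponentially.

Let $\mathcal S$ be the class of problems, in any dimension $n$, in which every $\nabla f_i$ is globally Lipschitz and $f$ is strongly convex. Let $\mathcal C\subset\mathcal S$ consist of those in which every $f_i$ is strongly convex. We call (2) *reliable on $\mathcal G$* for a class if, for every problem in the class and every initial condition, the solution exists for all $t\ge0$ and each $x_i(t)$ tends to $s^\star$.

**Remark 1.** Both classes satisfy the assumptions of [1]. In both, $s^\star$ is the only critical point of $f$, so failure cannot come from local minima.

## III. Main Result

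### A. Gain-Weighted Dynamics

Write the first equation of (2) as $\dot x_i=p_i-D_ie_i$, where $D_i$ is the total gain of agent $i$. Since $\sum_i\xi_ie_i=0$,
$$\sum_i\pi_i\dot x_i=\sum_i\pi_ip_i,\qquad \pi_i=\frac{\xi_i/D_i}{\sum_j\xi_j/D_j}.\tag{3}$$
For equal gains $\pi=\xi$, and the integral terms $(Lv)_i$ cancel in this average. For unequal gains they need not cancel. Setting $x_i=s$ and $q=Lv$ suggests the system
$$\dot s=\sum_i\pi_i(t)p_i,\qquad \dot q=Lp,\qquad p_i=-g_i(s)-q_i .\tag{4}$$

We first construct a growing solution of (4) in the plane. Section III-B turns it into an exact solution of (2). The starting point is an oscillator that gains energy from a short gradient descent, or *kick*, on a second convex function.

**Lemma 2.** *There exist a strongly convex $F:\mathbb C\to\mathbb R$, positively homogeneous of degree two and smooth off $0$, a symmetric positive definite $P\in\mathbb R^{2\times2}$, and numbers $\beta,T_0>0$ and $\Gamma_0>1$ with the following properties. For $\zeta\in\mathbb C$ put $F_\zeta(z)=F(z)+\frac12\operatorname{Re}(\bar\zeta z^2)$, and let $z_\zeta$ solve*
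$$z''=-\nabla F_\zeta(z),\qquad z(0)=e^{-\beta P}1,\qquad z'(0)=\mathrm i .$$

*i) The map $\Psi(\zeta,T,\Gamma)=(z_\zeta(T)-\Gamma,\ z_\zeta'(T)-\Gamma\mathrm i)$ vanishes at $(0,T_0,\Gamma_0)$ and has an invertible Jacobian there.*

*ii) Along the kick $e^{-\tau P}1$, $0\le\tau\le\beta$, followed by the arc $z_0(\tau)$, $0\le\tau\le T_0$, the polar angle has positive derivative and increases by $2\pi$ in total.*

*iii) With $\nu=-1+\mathrm i$, both $\langle\nu,Pz\rangle$ and $\langle\nu,\nabla F(z)\rangle$ are negative along the kick.*

*Proof.* First take $\beta=0$ and $F(z)=\frac12|z|^2+\frac\delta2|z|\operatorname{Im}z$. Then $F_\zeta$ is strongly convex for small $\delta$ and $\zeta$. For $\delta=\zeta=0$ the solution is $e^{\mathrm i\tau}$, and $\Psi(0,2\pi,1)=0$. On this circle
$$R:=\nabla F_\zeta(z)-z=\zeta e^{-\mathrm i\tau}+\tfrac{\mathrm i\delta}{4}(3-e^{2\mathrm i\tau}).$$
We have $(z'\pm\mathrm iz)'=\pm\mathrm i(z'\pm\mathrm iz)-R$. Variation of constants gives the differential of $(\Psi_2+\mathrm i\Psi_1,\Psi_2-\mathrm i\Psi_1)$ with respect to $(\zeta,T,\Gamma,\delta)$ as
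$$(-2\,dT-2\mathrm i\,d\Gamma,\ -2\pi\,d\zeta).$$
It is invertible in $(\zeta,T,\Gamma)$ and does not involve $d\delta$. By the implicit function theorem, $\Psi$ has a nondegenerate zero with $\zeta=O(\delta^2)$. At this zero, $\nabla F_\zeta(1)=1+\mathrm i\delta/2+O(\delta^2)$.

Fix a small $\delta>0$, so that $\operatorname{Im}\nabla F_\zeta(1)>0$. Choose $\eta>0$ with $\langle\eta-\mathrm i,\nabla F_\zeta(1)\rangle<0$, and set
$$P=\begin{pmatrix}\eta&-1\\-1&2/\eta\end{pmatrix},\qquad\text{so that }P1=\eta-\mathrm i .$$
The nondegenerate zero persists for small $\beta>0$. Conservation of energy along the arc gives
$$(\Gamma^2-1)\big(\tfrac12+F_\zeta(1)\big)=F_\zeta(e^{-\beta P}1)-F_\zeta(1)=-\beta\langle P1,\nabla F_\zeta(1)\rangle+O(\beta^2)>0 .$$
Thus $\Gamma>1$. Rename this $F_\zeta$ as $F$, which proves i).

The arc is $C^1$-close to the unit circle, and the kick is short with initial velocity $-\eta+\mathrm i$. This proves ii). The inequalities in iii) hold at $z=1$, and hence along the kick when $\beta$ is small. ∎

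Now let $N\ge3$, and label the nodes so that $a_{12}>0$. Define
$$\phi_1=\tfrac12|z|^2,\qquad \phi_j=\tfrac\kappa2\langle z,Pz\rangle\quad(j\ge3),\qquad \phi_2=\frac1{a_{12}}\Big(F_\zeta-\sum_{j\ge3}a_{1j}\phi_j\Big).$$
Fix $\kappa>0$ so small that, uniformly for $\zeta$ near $0$, the function $\phi_2$ is strongly convex and $\langle\nu,\nabla\phi_2\rangle<0$ along the kick. For a small $\epsilon>0$ set
$$g_1=\nabla\phi_1,\qquad g_j=\epsilon^{-2}\nabla\phi_j\quad(j\ge2).$$

Because $N\ge3$, there are $\chi,\psi\in\xi^\perp$ such that $\chi_i=0$ exactly for $i=1$, and $\psi_i=0$ exactly for $i=3$. Put $t_*=\beta\epsilon^2/\kappa$ and $\Theta=t_*+\epsilon T$. Let $\hat A,\hat B$ be smooth $\Theta$-periodic functions with
$$(\hat A,\hat B)=\begin{cases}(\epsilon^{1/2},\,1)&\text{on }[\epsilon^3,\,t_*-\epsilon^3],\\(1,\,\epsilon^{3/2})&\text{on }[t_*,\Theta].\end{cases}\tag{5}$$
On the two remaining intervals of the period, take them monotone and independent of $T$. Define $\pi(t)$ by (3), with $D_i$ proportional to $\chi_i^2\hat A+\psi_i^2\hat B$. Then $\pi_3=1-O(\epsilon^{1/2})$ on the first interval in (5), and $\pi_1=1-O(\epsilon^{3/2})$ on the second.

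**Lemma 3.** *For all small $\epsilon$ there are parameters $(\zeta,T,\Gamma)$, tending to $(0,T_0,\Gamma_0)$ as $\epsilon\to0$, for which (4) has a smooth solution on $\mathbb R$ with*
$$(s,q)(t+\Theta)=\Gamma\,(s,q)(t),\qquad \textstyle\sum_i\xi_iq_i=0 .$$
*Let $\ell(t,t')$ be the length of the curve $s$ between the times $t$ and $t'$. With constants independent of $\epsilon$,*
$$|s(t)|\asymp\Gamma^{t/\Theta},\qquad|\dot s|\ge c|s|/\epsilon,\qquad|s(t)-s(t')|\ge c\,\ell(t,t').\tag{6}$$

*Proof.* Put $Q=\epsilon q$. Start from $s(0)=1$ and $Q_1(0)=-\mathrm i$, with $Q_2(0),\dots,Q_N(0)$ in a bounded set.

On $[0,t_*]$ use the time $\tau=\kappa t/\epsilon^2$. The vector field is then Lipschitz and of linear growth, uniformly in $\epsilon$. Outside two intervals of length $\kappa\epsilon$ it reads
$$s'=-Ps+O(\epsilon^{1/2}),\qquad Q'=O(\epsilon).$$
On $[t_*,\Theta]$ use $\tau=(t-t_*)/\epsilon$. There
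$$s'=-Q_1+O(\epsilon^{1/2}),\qquad Q'=-L\,\big(0,\nabla\phi_2(s),\dots,\nabla\phi_N(s)\big)+O(\epsilon),$$
and in particular $Q_1'=\nabla F_\zeta(s)+O(\epsilon)$. By Gronwall's inequality, $(s,-Q_1)$ converges to $(e^{-\tau P}1,\mathrm i)$ on the first piece and to $(z_\zeta,z_\zeta')$ on the second. The convergence is uniform in $\tau$ and in the parameters.

Regard $(s,Q)(\Theta)-\Gamma(s,Q)(0)=0$ as an equation for $\zeta,T,\Gamma,Q_2(0),\dots,Q_N(0)$. Its left side is continuous and converges locally uniformly as $\epsilon\to0$. The limiting equations are
$$\Psi(\zeta,T,\Gamma)=0,\qquad(1-\Gamma)Q_j(0)+I_j(\zeta,T)=0\quad(j\ge2),$$
with smooth functions $I_j$. By Lemma 2 i) and $\Gamma_0>1$, they have a nondegenerate solution. Invariance of the Brouwer degree gives solutions for all small $\epsilon$ that converge to it.

Extend $(s,q)$ to $\mathbb R$ by homogeneity. The sum $\sum_i\xi_iq_i$ is constant and is multiplied by $\Gamma$ in one period, so it vanishes. The limit curve avoids $0$, which gives smoothness and the first estimate in (6).

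On $[t_*,\Theta]$ the velocity $\epsilon\dot s$ is uniformly close to $z_0'$, which does not vanish. On $[0,t_*]$ we have $\epsilon p_1\to\mathrm i$ and $\epsilon^2p_j+\nabla\phi_j(s)\to0$ for $j\ge2$. Lemma 2 iii) and the choice of $\kappa$ give $\langle\nu,p_i\rangle\ge c|p_i|$ and $|p_i|\ge c/\epsilon$ there, for all $i$. Since $\dot s$ is a convex combination of the $p_i$,
$$\langle\nu,\dot s\rangle\ge c\max\{|\dot s|,1/\epsilon\}\quad\text{on }[0,t_*].\tag{7}$$
This proves the second estimate. Both $z_0'(0)$ and $z_0'(T_0)$ are positive multiples of $\mathrm i$, so (7) extends to $[-c\epsilon,t_*+c\epsilon]$.

For the third estimate, reparametrize time piecewise affinely so that kicks and arcs occupy consecutive unit intervals. By scaling, assume that the later of the two parameters lies in $[0,2]$. The preceding paragraph gives an $r_0>0$, independent of $\epsilon$, with the following property. On each parameter interval of length $r_0$, some fixed unit vector $\nu'$ satisfies $\langle\nu',\dot s\rangle\ge c|\dot s|$. This settles parameters at distance at most $r_0$.

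On $(-\infty,2]$ the curves have uniformly bounded length and converge uniformly. Their limit avoids $0$ and tends to $0$ at $-\infty$. It is injective by Lemma 2 ii) and $\Gamma_0>1$. Hence chords between parameters at distance at least $r_0$ are bounded below, which settles the remaining case. ∎

### B. Convergence and Divergence Analysis

**Theorem 1.** *Let $\mathcal G$ be strongly connected, with $N\ge2$.*

*i) Algorithm (2) is reliable on $\mathcal G$ for $\mathcal C$ if and only if $N=2$.*

*ii) It is reliable on $\mathcal G$ for $\mathcal S$ if and only if $N=2$ and $a_{12}=a_{21}$.*

*In the reliable cases the gains converge. If $N\ge3$, then for every $n\ge4$ and all prescribed $\sigma_i(0)>0$ there are a problem in $\mathcal C$ on $\mathbb R^n$ and initial states for which every $|x_i(t)|$ and every $\sigma_i(t)$ tends to infinity exponentially.*

*Proof.* The proof has three parts.

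**Part 1. Convergence for two agents.**

Write $a=a_{12}$, $b=a_{21}$ and $\lambda=a+b$, so that $\xi=(b,a)/\lambda$. In Parts 1 and 2 put $\pi=(b^3,a^3)/(a^3+b^3)$ and
$$\delta=x_1-x_2,\quad s=\pi_1x_1+\pi_2x_2,\quad y=\delta+v_1-v_2,\quad S(t)=\int_0^t|\delta|^2 .$$
Then
$$u_1=a\big(\sigma_1(0)+a^2(S+|\delta|^2)\big)\delta,\qquad u_2=-b\big(\sigma_2(0)+b^2(S+|\delta|^2)\big)\delta .$$
Hence $\pi_1u_1+\pi_2u_2$ is a constant multiple of $\delta$, and
$$\dot\delta=\dot y-k\delta,\qquad\text{where }k\ge(a^3+b^3)(S+|\delta|^2).\tag{8}$$

Translate so that $s^\star=0$, and define
$$h=\frac{\pi_1}{\xi_1}f_1+\frac{\pi_2}{\xi_2}f_2=\frac{\lambda(b^2f_1+a^2f_2)}{a^3+b^3},\qquad\Delta=\frac{\nabla f_1}{\xi_1}-\frac{\nabla f_2}{\xi_2},\qquad\gamma=\lambda(\pi_1-\xi_1).$$
From (2),
$$\dot s=m+r_1,\qquad\dot y=-\Delta(s)-\lambda y+r_2,\qquad m:=-\nabla h(s)-\gamma y,$$
where $r=(r_1,r_2)$ satisfies $|r|\le C|\delta|+Ce^{-\lambda t}(1+|s|)$. Since $\lambda\nabla h=\lambda\nabla f+\gamma\Delta$, we have almost everywhere
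$$\dot m=-H-\lambda m-\lambda\nabla f(s)-\gamma r_2,\qquad H:=\tfrac{d}{dt}\nabla h(s).\tag{9}$$

Suppose that the problem is in $\mathcal C$, or that it is in $\mathcal S$ and $a=b$. In both cases $h$ is convex, so $\langle H,\dot s\rangle\ge0$. Also $|H|\le C|\dot s|$. Let $\mu$ be the strong convexity constant of $f$, and put
$$V=\tfrac12|m|^2+\lambda\big(f(s)-f(0)\big)+\theta\langle s,m\rangle .$$
For small $\theta>0$ we have $V\asymp|s|^2+|m|^2$ and
$$\dot V\le-(\lambda-\theta)|m|^2-\theta\lambda\mu|s|^2+C\theta|s||m|+C|r|(|s|+|m|+|r|)\le-cV+C|r|^2 .$$
Let $W$ be $V$ plus a small positive multiple of $|y+\Delta(0)/\lambda|^2$. Then
$$\dot W\le-cW+C\dot S+Ce^{-2\lambda t}(1+W).\tag{10}$$

Gronwall's inequality gives $W(t)+\int_0^tW\le C(1+S(t))$, and therefore $\int_0^t|\dot y|^2\le C(1+S(t))$. Taking the inner product of (8) with $\delta$ and integrating yields
$$|\delta(t)|^2+(a^3+b^3)S(t)^2\le C(1+S(t)).$$
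Thus $S$, $\delta$ and $W$ are bounded, the solution is global, and the gains converge. Since $\delta\in L^2$ and $\dot\delta$ is bounded, $\delta\to0$. Then (10) gives $W\to0$, so $x_1,x_2\to s^\star$.

**Part 2. Divergence for two agents with $a\ne b$.**

Take $n=1$ and $f_i=k_is^2/2$. Since $a\ne b$, we can choose $k_1,k_2$ with $f''=1$ and $h''=-2\lambda$. This problem is in $\mathcal S$. Also $\gamma\ne0$, so $(s,m)$ are linear coordinates for $(s,y)$. By (9),
$$\dot s=m+r_1,\qquad\dot m=-\lambda s+\lambda m+O(|r|),$$
and now $|r|\le C|\delta|+Ce^{-\lambda t}|s|$. Both eigenvalues of the linear part have positive real part. Hence some inner-product norm $Y$ of $(s,m)$ and some $\alpha>0$ satisfy
$$2\alpha Y-C|\delta|-Ce^{-\lambda t}Y\le\dot Y\le C(Y+|\delta|).$$

Put $\theta=\alpha/C$. As long as $|\delta|\le\theta Y$, we have $Y(t)\ge Y(0)e^{\alpha t-C/\lambda}$. On the boundary $|\delta|=\theta Y$, equation (8) gives
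$$\tfrac d{dt}(|\delta|-\theta Y)\le C'Y-(a^3+b^3)\theta^3Y^3,$$
which is negative if $Y(0)$ is large. So if $|\delta(0)|<\theta Y(0)$ and $Y(0)$ is large, then $Y\to\infty$. A bounded $x$ would make $y$, and hence $Y$, bounded. Thus $x$ is unbounded.

**Part 3. Divergence for $N\ge3$.**

Let $(s,q)$ be given by Lemma 3. We work in $\mathbb R^4=\mathbb C\times\mathbb R^2$, padding with zeros if $n>4$. The first factor carries the spiral $s$. The second carries the disagreement that produces the gains (5).

*Step 1. The estimator preserves convexity along the spiral.* Let $t,t'\ge0$, let $\bar t$ be the larger of them, and let $r$ lie between them. The first two estimates in (6) give
$$|\omega_i(r)-\omega_i(\bar t)|\,|\nabla\phi_i(s(r))|\le C(\bar t-r)|s(r)|\le C\epsilon\,\ell(t,t').$$
Put $K_i(r)=\omega_i(r)\nabla\phi_i(s(r))$. In the integral below, replacing $\omega_i$ by the constant $\omega_i(\bar t)$ changes the value by at most $C\epsilon\,\ell(t,t')^2$. Strong convexity of $\phi_i$ and the third estimate in (6) then give
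$$\int_{t'}^t\langle K_i(r)-K_i(t'),\dot s(r)\rangle\,dr\ge(c-C\epsilon)\,\ell(t,t')^2,\tag{11}$$
with constants independent of $\epsilon$.

*Step 2. The adaptation law can generate the gains.* Put $E(t)=\Gamma^{t/(3\Theta)}$ and
$$A=E^2\hat A,\qquad B=E^2\hat B,\qquad D_i=\chi_i^2A+\psi_i^2B .$$
Define $\gamma_A,\gamma_B$ by
$$\dot\gamma_A+\gamma_A=A,\qquad\dot\gamma_B+\gamma_B=B,\qquad\gamma_A(0)=\gamma_B(0)=0 .$$
The integrals of $\hat A$ and $\hat B$ over one period are $O(\epsilon)$ and $O(\epsilon^2)$. Since $\Gamma$ stays away from $1$, summing a geometric series gives $\gamma_A\le C\epsilon E^2$ and $\gamma_B\le C\epsilon^2E^2$. On the other hand, $A\ge\epsilon^{1/2}E^2$ and $B\ge\epsilon^{3/2}E^2$.

Fix $\epsilon$ so small that $\dot\gamma_A\ge A/2$, $\dot\gamma_B\ge B/2$, and the coefficient in (11) is positive. From now on constants may depend on $\epsilon$ and $\sigma(0)$, but not on $t$ or on the large parameter $\Lambda$ below.

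*Step 3. The trajectory.* Put $U_i=p_i-\dot s$. By (4), $\sum_i\xi_iU_i/D_i=0$ and $\dot q=LU$. For $t\ge0$ define
$$e_i=\Big(\Lambda\frac{U_i}{D_i},\ \Lambda^2\chi_i\sqrt{\dot\gamma_A},\ \Lambda^2\psi_i\sqrt{\dot\gamma_B}\Big),\qquad x_i=(\Lambda^5s,0,0)+(L^\dagger e)_i .$$
Since $\sum_i\xi_ie_i=0$, we have $Lx=e$. Choose $v(0)$ with $(Lv(0))_i=(\Lambda^5q_i(0),0,0)$, which is possible because $\sum_i\xi_iq_i=0$. Define $\sigma$, $u$ and $v$ by the last three equations of (2). The first equation of (2) then holds exactly when $\nabla f_i(x_i(t))=G_i(t)$, where
$$G_i=-\omega_i\big(\dot x_i+u_i+(Lv)_i\big).$$

Write $O_1(\varrho)$ for a function that is bounded by $C\varrho$ together with its time derivative. The functions $s/E^3$, $U_i/E^3$ and $D_i/E^2$ are smooth and periodic, and the last is positive. By Step 2, $\sqrt{\dot\gamma_A}$, $\sqrt{\dot\gamma_B}$ and their first two derivatives are $O(E)$. Splitting vectors according to $\mathbb C\times\mathbb R^2$, we obtain
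$$\begin{aligned}\sigma_i+|e_i|^2&=\Lambda^4D_i+O_1(\Lambda^2E^2),\\ u_i&=\big(\Lambda^5U_i+O_1(\Lambda^3E^3),\ O_1(\Lambda^6E^3)\big),\\(Lv)_i&=\big(\Lambda^5q_i+O_1(\Lambda^3E^3),\ O_1(\Lambda^6E^3)\big),\\\dot x_i&=\big(\Lambda^5\dot s+O_1(\Lambda E),\ O_1(\Lambda^2E)\big).\end{aligned}\tag{12}$$
Since $\dot s+U_i+q_i=-g_i(s)$, it follows that
$$G_i=\big(\Lambda^5\omega_ig_i(s)+O_1(\Lambda^3E^3),\ O_1(\Lambda^6E^3)\big).\tag{13}$$

*Step 4. The costs.* Abbreviate $\ell=\ell(t,t')$. The function $|\dot s|/E^3$ is positive and periodic, so $\ell\asymp|\int_{t'}^tE^3|$. For large $\Lambda$, (6), (12) and (13) give
$$|x_i(t)-x_i(t')|\asymp\Lambda^5\ell,\qquad|G_i(t)-G_i(t')|\le C\Lambda^6\ell .$$
Each $\omega_ig_i(s)$ is a constant positive multiple of $K_i$. Therefore (11)–(13) give
$$\int_{t'}^t\langle G_i(r)-G_i(t'),\dot x_i(r)\rangle\,dr\ge(c\Lambda^{10}-C\Lambda^8)\,\ell^2 .$$
The error terms here have orders $\Lambda^3\cdot\Lambda^5$ and $\Lambda^5\cdot\Lambda$ in the first factor, and $\Lambda^6\cdot\Lambda^2$ in the second.

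Fix $\Lambda$ large. Lemma 1 provides strongly convex costs $f_i$ with Lipschitz gradients and $\nabla f_i(x_i(t))=G_i(t)$. For these costs, $(x,v,\sigma)$ is the unique solution of (2) with its initial data. It satisfies $|x_i|\ge cE^3$ and $\dot\sigma_i\ge cE^2$. This completes the proof. ∎

**Remark 2.** The threshold at three agents comes from the identity $\sum_i\xi_ie_i=0$. With two agents it fixes the ratio of the gain increments. With three or more, any one agent can see almost no disagreement while all the others see a great deal.

**Remark 3.** The costs in Part 3 depend on the graph and on the initial gains. They are ill-conditioned and are not claimed to be quadratic, and the proof gives one divergent solution. On suitable graphs the failure is much more robust, as the next example shows.

## IV. Illustrative Examples

### A. Example 1: Robust Divergence for Scalar Quadratics

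Consider the directed cycle with $a_{12}=\eta$ and $a_{23}=a_{31}=1$, and the scalar costs
$$f_1(s)=f_2(s)=\tfrac12s^2,\qquad f_3(s)=\tfrac12\eta^{-2}s^2 .$$

**Proposition 1.** *For all sufficiently small $\eta>0$ and any $\sigma_i(0)>0$, there is a nonempty open set of initial states $(x(0),v(0))$ from which $x(t)$ is unbounded.*

*Proof.* Constants are independent of $\eta$ unless stated otherwise. Here $\xi=(1,\eta,\eta)/(1+2\eta)$.

We first bound the estimator. Let $\Pi=e^{-Lt}$. From $\xi^{\mathrm T}\Pi=\xi^{\mathrm T}$ we get $\Pi_{12},\Pi_{13}\le\eta$ and $\Pi_{11}\ge1-2\eta$. Hence $\Pi_{i1}(t)\ge\Pi_{i1}(1)\Pi_{11}(t-1)\ge c$ for $t\ge1$. The equations
$$\dot\Pi_{i2}=\eta\Pi_{i1}-\Pi_{i2},\qquad\dot\Pi_{i3}=\Pi_{i2}-\Pi_{i3},$$
together with $\Pi_{ii}\ge e^{-t}$, give $\omega_2,\omega_3\ge c\eta$. Then $\dot\Pi_{33}=\Pi_{13}-\Pi_{33}$ gives $|\dot\omega_3|\le C\omega_3$. These bounds also hold for $\omega=\xi$.

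Put $h_i=f_i''/\omega_i$ and $\lambda(t)=(\eta h_3)^{1/3}$. Then
$$h_1\le C,\qquad\eta h_2\le C,\qquad\eta^{-1/3}\le\lambda\le C\eta^{-2/3},\qquad|\dot\lambda|\le C\lambda .$$
The variable $y=x+v$ satisfies $\dot y_i=-h_ix_i-(Ly)_i+e_i$, and $\dot x_i=\dot y_i-u_i$. Also $e_1=-\eta(e_2+e_3)$. Define
$$Z=\big(x_1,\ \eta(y_2-y_1)/\lambda,\ \eta(y_3-y_2)/\lambda^2\big).$$
Differentiation gives
$$\dot Z=\lambda JZ+O\big(|Z|+\lambda|e_2|+\lambda|e_3|+|u_1|\big),\qquad JZ=(Z_2,Z_3,-Z_1).\tag{14}$$
The matrix $J$ is orthogonal, with eigenvalues $-1$ and $e^{\pm\mathrm i\pi/3}$. Let $Z_-$ and $Z_+$ be the components of $Z$ in its stable line and unstable plane. Put $Y=|Z_+|$ and $M=h_3Y$, and consider the region
$$|Z_-|<Y,\quad Y>Y_0,\quad|e_j|<c_jM^{1/3}\ (j=2,3),\quad\sigma_i<c_i^2M^{2/3}\ (i=1,2,3),$$
where $c_1=\eta(c_2+c_3)$. The threshold $Y_0$ is chosen last, depending on $\eta$, so that $|e_2|,|e_3|\le Y/\lambda$ in the closure of the region.

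In that closure $|u_i|\le2c_i^3M$ and $|\dot y_i|\le C_0M$, with an absolute constant $C_0$. Set
$$c_3^3=2C_0+1,\qquad c_2^3=2C_0+2c_3^3+1 .$$
Then $|u_1|\le C\eta^2\lambda^3Y\le C\eta^{2/3}\lambda Y$, so the error in (14) is $o(\lambda Y)$ as $\eta\to0$. Consequently
$$\dot Y=(\tfrac12+o(1))\lambda Y,\qquad\dot M\ge\lambda M/4 .$$

For small $\eta$ no solution leaves the region. Both $Y$ and $M$ increase, and on the remaining faces we have:

- if $|Z_-|=Y$, then $|Z_-|$ decreases;
- if $\sigma_i=c_i^2M^{2/3}$, then $\dot\sigma_i\le c_i^2M^{2/3}<\frac d{dt}(c_i^2M^{2/3})$;
- if $|e_3|=c_3M^{1/3}$, then $\frac d{dt}|e_3|\le(2C_0+2c_1^3-c_3^3)M<0$;
- if $|e_2|=c_2M^{1/3}$, then $\frac d{dt}|e_2|\le(2C_0+2c_3^3-c_2^3)M<0$.

The region is open. It contains the initial states with $e=0$, $Z_-=0$ and $Y$ large. From any of its points, $Y$ grows exponentially. A bounded $x$ would make $Ly$, and hence $Z$, bounded. ∎

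### B. Example 2: Sharing the Gains

To confirm that disagreement among the gains is the cause, replace the second line of (2) by
$$u_i=k_ie_i,\qquad\dot k_i=\min\{1,|e_i|^2\}-(Lk)_i,\qquad k_i(0)>0 .\tag{15}$$
Consensus on adaptive parameters is used for learning rates in [10], and the argument below is a standard high-gain one.

**Proposition 2.** *With (15), on every strongly connected digraph and for every problem in $\mathcal S$, all $x_i$ tend to $s^\star$ and the gains are bounded. The same holds with any sufficiently large constant common gain.*

*Proof.* The gains grow at most linearly, so solutions are global. The mean $\bar k=\xi^{\mathrm T}k$ is nondecreasing, and $k-\bar k\mathbf 1$ is bounded. Therefore $\sum_i\xi_iu_i=\sum_i\xi_i(k_i-\bar k)e_i=O(|e|)$.

Take $s^\star=0$, and put $s=\sum_i\xi_ix_i$ and $y_i=(L(x+v))_i+\nabla f_i(0)/\xi_i$. Both $y$ and $e$ lie blockwise in $\xi^\perp$. Up to terms of size $O(e^{-ct})(1+|s|)$,
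$$\dot s=-\nabla f(s)+O(|e|),\qquad\dot y=-Ly+O(|s|+|e|),\qquad\dot e=-\bar kLe+O(|s|+|y|+|e|).$$
Let $\|\cdot\|^2$ be a strict quadratic Lyapunov function for $-L$ on $\xi^\perp$. For large $R$, the function $V=R|s|^2+\|y\|^2+\|e\|^2$ satisfies
$$\dot V\le-cV+(C-c\bar k)|e|^2+Ce^{-ct}(1+V).$$

If $\bar k$ ever reaches $C/c$, then $V$ decays exponentially and $\bar k$ is bounded. This also covers a large constant gain. Otherwise $\bar k$ is bounded, so $\min\{1,|e|^2\}$ is integrable. Since $|e|^2\le C\min\{1,|e|^2\}(1+V)$, we get $\dot V\le-cV+\varrho(t)(1+V)$ with $\varrho\in L^1$. Hence $V\to0$. ∎

## V. Conclusion

For algorithm (2), separate adaptation of the gains is safe for all strongly convex costs only with two agents. With nonconvex local costs it is safe only for a symmetric pair. On every larger network the adaptation can produce exponential divergence on a problem that a large common gain would solve. Exchanging one more scalar per edge, as in (15), removes the failure. It remains open which networks are safe when the costs are required to be quadratic, or the dimension is at most three.
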